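\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.3cm]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmp}[1]{\langle #1\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{\bf When tailored max-out networks and convex liftings\\ exist for linear MPC}
\author{Claude}
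\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{\textit{Abstract}. The optimal value function of linear model predictive control (MPC) is piecewise quadratic on a partition into critical regions. For a scalar parameter, it is the difference of two max-out neurons with one channel per region, the second neuron having affine channels. In higher dimensions, such tailored networks are built from convex liftings of the partition, which are also used for fast point location. We characterize the existence of both objects through the data of the quadratic program. For tracking problems with a sufficiently rich polytope of references, they exist if and only if one perfectly centered polytope has the normal fan of almost all feasible sets. If the only constraints are input bounds, this means that the Hessian is diagonally dominant after scaling, and the weights are available in closed form. The same test is exact without references, for output regulation on the whole state space of single-input single-output plants with $n\geq3$ positive poles and $n-1$ nonpositive zeros. Finally, with output bounds and a disturbance forecast, subdividing the regions is superpolynomially expensive. For the double integrator and almost every single-input single-output plant of order at least two, tracking over $N$ steps yields at most $9^N$ regions, but two neurons of the above type need $2^{\Theta(N^2)}$ channels.}

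\section{Introduction}

Neural networks (NN) often replace the online optimization in model predictive control (MPC). They are trained to reproduce the control law or, in reinforcement learning, the optimal value function (OVF) or a Q-function. A topology that can represent the target exactly is a natural starting point, and one would like to read off its size from the control problem. For the piecewise affine (PWA) law of linear MPC \cite{Bemporad}, exact topologies are given in \cite{Karg,Lupu}. For the piecewise quadratic (PWQ) OVF $\varphi$, Teichrib and Schulze Darup \cite{TSD22} proposed to add a convex PWA function $h$ such that $\varphi+h$ and $h$ are each a single max-out neuron. They proved that one channel per region suffices if $\varphi$ has a scalar argument. In a planar example, they obtained $h$ by scaling a convex lifting of the partition, and they suggested that this works in general. Exact NN for PWQ functions of several variables are known by now \cite{TSD25}. The question addressed here is whether one channel per region still suffices for MPC.

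Convex liftings matter in explicit MPC well beyond NN. For linear costs, the OVF itself provides one, which enables point location in logarithmic time \cite{Jones}. For quadratic costs, liftings are used to store and evaluate control laws and to recover them from linear programs (LP) \cite{Nguyen}. The available existence tests \cite{Aurenhammer,Rybnikov,Nguyen} take the computed partition as their input. They can fail, for instance because critical regions need not meet facet to facet \cite{Spjotvold}, and the partition is then subdivided \cite{Nguyen}. To our knowledge, neither a criterion in terms of the MPC data nor the cost of this subdivision has been determined.

We provide both. Our criterion is sufficient for every strictly convex parametric quadratic program (QP) with bounded, strictly feasible constraint sets, and it is necessary if the parameter contains a sufficiently rich reference. No linear independence of active constraints is assumed. For input bounds, it reduces to one definiteness test on a matrix of the size of the Hessian. We then show that this test also governs classical regulation for a class of plants that includes chains of lags. Lastly, we determine the cost of subdivision, up to a constant in the exponent, for tracking with output bounds and a disturbance forecast.

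The closest earlier results belong to linear complementarity theory, which corresponds to the constraint $z\geq0$. There, hidden Minkowski matrices link solvability by a single LP \cite{Mangasarian}, short pivoting paths \cite{Pang}, and the geometry of complementary cones \cite{Morris}. Our criterion can be viewed as a counterpart for general, parameter-dependent polytopes. It uses the perfectly centered polytopes of \cite{Broadie,Fukuda}. The step from sign conditions to diagonal dominance has a known analogue for the lasso \cite{Meinshausen}.

Section~\ref{sec:background} introduces the problem class and the networks. Section~\ref{sec:main} contains the criterion, its specializations, and the bounds on the number of channels. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and background}\label{sec:background}

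After eliminating the predicted states, linear MPC leads to
\begin{equation}\label{eq:QP}
\varphi(x)=\min_{z\in Z(x)}\ \tfrac12z^\top Hz-z^\top Fx+\tfrac12x^\top Yx,\qquad Z(x):=\{z\in\R^d\mid Gz\leq w+Ex\},
\end{equation}
with $H\succ0$. The parameter $x$ collects the state and, possibly, references and forecasts. A Q-function results if the first input is treated as a parameter too. Throughout, $x$ ranges over a polyhedron $X\subseteq\R^n$ with nonempty interior. For $x\in\inte X$, we assume that $Z(x)$ is bounded and contains a point satisfying all inequalities strictly.

\subsection{Critical regions}\label{subsec:regions}

The optimizer $z^*(x)$ is continuous and PWA \cite{Bemporad}. We write
\[
\mu(x):=Fx-Hz^*(x),\qquad \Nc_\Ac:=\{G_\Ac^\top y\mid y\geq0\},
\]
where $\Ac$ is a set of constraint indices. If $\Ac$ is the active set of $z^*(x)$ on some open set, then
\[
\Rc_\Ac:=\{x\in X\mid \text{the constraints in $\Ac$ are active at $z^*(x)$ and }\mu(x)\in\Nc_\Ac\}
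\]
is a \emph{region}. The $s$ regions are polyhedra with disjoint interiors that cover $X$. On $\Rc_\Ac$, the OVF equals a quadratic \emph{segment} $\varphi_\Ac$. Two regions are \emph{neighbors} if their intersection has dimension $n-1$. We call $x\in\inte X$ \emph{generic} if every system $G_\Ac z=(w+Ex)_\Ac$ that is solvable for this $x$ is solvable for all $x$. This excludes only finitely many proper affine subspaces.

The normal cone of a polytope $Z$ along a nonempty face $\Fc$ is denoted by $\Nc_\Fc$, where $\Fc=Z$ is allowed. These cones form the \emph{normal fan} of $Z$. For fixed $Z$, the function $V(\theta):=\min_{z\in Z}\frac12z^\top Hz-\theta^\top z$ is quadratic on the \emph{cells}
\begin{equation}\label{eq:cells}
\Cc_\Fc:=H\Fc+\Nc_\Fc,
\end{equation}
see \cite{Robinson}. Indeed, $z\in\Fc$ is the optimizer for $\theta=Hz+\mu$ whenever $\mu\in\Nc_\Fc$. The function $V$ is continuously differentiable, and $-\nabla V$ is the optimizer. Since $-\nabla V$ maps $\Cc_\Fc$ onto $\Fc$, different cells carry different segments.

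\subsection{Tailored max-out networks and convex liftings}

A max-out neuron returns the maximum of its channels, which are affine in the network input. As in \cite{TSD22}, this input consists of the monomials of degree one and two in $x$, and the second neuron uses the linear ones only. Thus, a \emph{two-neuron network} with $p$ channels always means a representation
\begin{equation}\label{eq:network}
\varphi(x)=\max_{1\leq j\leq p}q_j(x)-h(x),\qquad h(x):=\max_{1\leq j\leq p}h_j(x),
\end{equation}
on $X$ with quadratic $q_j$ and \emph{affine} $h_j$. It is \emph{tailored} if its channels are indexed by the regions, $q_\Ac=\varphi_\Ac+h_\Ac$, and the channel $\Ac$ attains both maxima on $\Rc_\Ac$. A function $h=\max_\Ac h_\Ac$ with affine $h_\Ac$ is a \emph{convex lifting} if
\[
\{x\in X\mid h(x)=h_\Ac(x)\}=\Rc_\Ac\quad\text{for every region.}
\]
The following elementary lemma relates the two notions. Its first part justifies the scaling step in \cite[Sect.~IV-B]{TSD22}.

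\begin{lem}\label{lem:basic}
Let $\varphi$ be any continuous PWQ function on a polyhedral partition of $X$ into $s$ regions.

(i) If $X$ is bounded and $h$ is a convex lifting, then $\gamma h$ is the second neuron of a tailored network for all large $\gamma$.

(ii) Let $\varphi$ be continuously differentiable with different segments on neighboring regions. Then, in every network \eqref{eq:network}, each domain of linearity of $h$ lies in a single region. Hence $p\geq s$, and $h$ is a convex lifting if $p=s$ or if $h$ is affine on every region.
\end{lem}

\begin{proof}
(i) By Hoffman's error bound for linear inequalities \cite{Hoffman}, the distance from $x\in X$ to $\Rc_\Ac$ is at most a constant times $h(x)-h_\Ac(x)$. The function $\varphi_\Ac-\varphi$ is Lipschitz on $X$ and vanishes on $\Rc_\Ac$. Thus $\varphi_\Ac-\varphi\leq\gamma(h-h_\Ac)$ for large $\gamma$.

(ii) Otherwise, $h$ is affine on a ball that a hyperplane $\{\ell=0\}$ divides between two neighbors with segments $\varphi_1\neq\varphi_2$. Then $\varphi_1+h$ and $\varphi_2+h$ agree on this ball with channels of the first neuron. Differentiability gives $\varphi_1-\varphi_2=c\,\ell^2$ with $c\neq0$. So one of the two channels exceeds the other on both sides of the hyperplane, a contradiction.
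\end{proof}

\subsection{Centered polytopes and dominant matrices}

We call a polytope $\Pc\subset\R^d$ \emph{$H$-centered} if, for every cone $\Nc$ of its normal fan, there is a point $g\in\Pc$ such that
\begin{equation}\label{eq:centered}
\text{the normal cone of $\Pc$ at $g$ is $\Nc$}\qquad\text{and}\qquad Hg\in\ri\Nc,
\end{equation}
where $\ri$ denotes the relative interior. This is perfect centering \cite{Broadie,Fukuda} for the inner product defined by $H$. The support function of $\Pc$ is $\sigma_\Pc(\mu):=\max_{g\in\Pc}g^\top\mu$.

Let $|H|$ be the entrywise absolute value of $H$. The comparison matrix $\cmp H$ has the diagonal entries $H_{ii}$ and the off-diagonal entries $-|H_{ij}|$. We call $H$ \emph{dominant} if some $a>0$ satisfies
\begin{equation}\label{eq:dominant}
\sum_{j\neq i}|H_{ij}|\,a_j<H_{ii}\,a_i\quad\text{for all } i.
\end{equation}
This is equivalent to $\cmp H\succ0$, and it implies that $\cmp H^{-1}$ has nonnegative entries \cite[Ch.~6]{Berman}.

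\section{Existence and size of tailored networks for MPC}\label{sec:main}

A lifting has $(n+1)s$ coefficients, and $s$ may be exponential in the horizon. The central observation is that few of these coefficients are free. If we normalize $h$ to vanish on the unconstrained region, and if this region touches all others along entire faces, then continuity forces $h$ to be a function of $\mu(x)$ alone. Convexity then turns this function into the support function of a polytope.

\subsection{General constraints}

The required contact with the unconstrained region is provided by the following condition.

\begin{assum}\label{ass:rich}
For every $x\in\inte X$ and $z\in Z(x)$, there is an $x'\in\inte X$ with $Ex'=Ex$ and $Fx'=Hz$.
\end{assum}

In words, every feasible input sequence is the unconstrained optimizer for some parameter with the same constraints. This holds in tracking MPC if the parameter contains a reference for the input sequence that ranges over a large enough set. It also holds if $E=0$, $F$ has rank $d$, and $X$ contains a large enough ball around the origin.

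\begin{thm}\label{thm:main}
Consider the following statements about \eqref{eq:QP}.
\begin{itemize}
\item[(a)] Some $H$-centered polytope $\Pc$ has the same normal fan as $Z(x)$ for every generic $x$.
\item[(b)] The partition into regions has a convex lifting.
\item[(c)] The OVF has a tailored network.
\end{itemize}
Statement (a) implies (b), with the lifting
\begin{equation}\label{eq:lifting}
h(x)=\sigma_\Pc(\mu(x))=\min_{z\in Z(x)}\sigma_\Pc(Fx-Hz),
\end{equation}
where $z^*(x)$ is the only minimizer. If $X$ is bounded, (b) implies (c). Under Assumption~\ref{ass:rich}, each of (b) and (c) implies (a), and the corresponding $h$ has the form \eqref{eq:lifting} up to an affine function.
\end{thm}

\begin{proof}
Assume (a) and consider a region $\Rc_\Ac$. The cone $\Nc_\Ac$ belongs to the normal fan of $\Pc$. For the associated point $g$ in \eqref{eq:centered}, we have $Hg=G_\Ac^\top y$ with $y>0$. Define
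\begin{equation}\label{eq:channel}
h_\Ac(x):=g^\top Fx-y^\top(w+Ex)_\Ac.
\end{equation}
For all $x\in X$ and $z\in Z(x)$, with $\nu:=Fx-Hz$, we obtain
\begin{equation}\label{eq:gap}
\sigma_\Pc(\nu)-h_\Ac(x)=\big(\sigma_\Pc(\nu)-g^\top\nu\big)+y^\top(w+Ex-Gz)_\Ac.
\end{equation}
Both terms are nonnegative. They vanish together exactly if $\nu\in\Nc_\Ac$ and the constraints in $\Ac$ are active at $z$, that is, exactly if $z=z^*(x)$ and $x\in\Rc_\Ac$. Since the regions cover $X$, this proves (b) and the claims about \eqref{eq:lifting}. For bounded $X$, Lemma~\ref{lem:basic}(i) shows that (b) implies (c).

Now let Assumption~\ref{ass:rich} hold, and let $h$ stem from (b) or (c). We proceed in three steps.

\emph{Step 1: restriction to fixed constraints.} Since $Z(x)$ has interior points, $F$ maps $\ker E$ onto $\R^d$. The pairs $(e,\theta)=(Ex,Fx)$ with $x\in\inte X$ therefore form an open convex subset $\Omega$ of $E\R^n\times\R^d$. The hyperplane between two neighbors is parallel to $\ker E\cap\ker F$, and the two pieces of $h$ differ by a multiple of its equation. Hence, the difference of any two pieces of $h$ depends only on $(e,\theta)$. So do the functions $\varphi_\Ac-\frac12x^\top Yx$.

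Fix a generic $x$ and put $e:=Ex$, $Z:=Z(x)$, and $\Theta_e:=\{\theta\mid(e,\theta)\in\Omega\}$. The set $\Theta_e$ is open and contains $HZ$, so it meets the interior of every cell \eqref{eq:cells}. Let $\Ac$ be the active set of a face $\Fc$. By genericity, the equations for $\Ac$ stay solvable when $e$ is perturbed. Thus, $\Ac$ is the optimal active set near every $(e,\theta)$ with $\theta\in\Theta_e\cap\inte\Cc_\Fc$. It defines a region, whose section at $e$ is $\Cc_\Fc$. In particular, $\Rc_\emptyset$ is a region. After subtracting $h_\emptyset$, the function $h$ depends only on $(e,\theta)$, and $h(e,\cdot)$ vanishes on $HZ$.

On $\Theta_e$, the function $h(e,\cdot)$ is a convex lifting of the cells. This is immediate in case (b). In case (c), it follows from Lemma~\ref{lem:basic}(ii) applied to $V$.

\emph{Step 2: construction of $\Pc$.} The piece of $h(e,\cdot)$ on $\Cc_\Fc$ vanishes on $H\Fc$. It thus equals $g_\Fc^\top(\theta-Hz)$ for some $g_\Fc$ and any $z\in\Fc$. At $\theta=Hz'$ with $z'\in Z$, the lifting property reads $(Hg_\Fc)^\top(z'-z)\leq0$, with equality exactly for $z'\in\Fc$. This means
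\begin{equation}\label{eq:step2a}
Hg_\Fc\in\ri\Nc_\Fc.
\end{equation}
Next, let $v$ be a vertex of $\Fc$. The lifting property at $\theta=Hv+\mu$ with small $\mu\in\Nc_v$ yields, by homogeneity,
\begin{equation}\label{eq:step2b}
g_\Fc^\top\mu\leq g_v^\top\mu\quad\text{for all }\mu\in\Nc_v,\quad\text{with equality exactly for }\mu\in\Nc_\Fc.
\end{equation}
Define $\psi(\mu):=g_\Fc^\top\mu$ for $\mu\in\ri\Nc_\Fc$. By \eqref{eq:step2b}, we have $\psi(\mu)=g_v^\top\mu$ on all of $\Nc_v$, so $\psi$ is continuous and piecewise linear. The cones $\Nc_v$ with $v\in\Fc$ cover a neighborhood of $\ri\Nc_\Fc$, and $\psi(\mu)\geq g_\Fc^\top\mu$ holds there. Hence, $\psi$ has a local linear support at every point, and it is convex.

Consequently, $\psi=\sigma_\Pc$ for the convex hull $\Pc$ of the points $g_v$. If $v$ and $v'$ are the ends of an edge $\Fc$, the linear forms given by $g_v-g_\Fc$ and $g_{v'}-g_\Fc$ vanish on the hyperplane spanned by $\Nc_\Fc$ and are positive on opposite sides of it. Thus $g_v\neq g_{v'}$. The domains of linearity of $\psi$ are therefore the cones $\Nc_v$, so $\Pc$ and $Z$ have the same normal fan.

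As a subgradient of $\psi$, the point $g_\Fc$ lies in $\Pc$. Its normal cone $\{\mu\mid\psi(\mu)=g_\Fc^\top\mu\}$ belongs to the fan and contains $\Nc_\Fc$. It is hence contained in $\Nc_v$ for some vertex $v$ of $\Fc$, and it equals $\Nc_\Fc$ by \eqref{eq:step2b}. Together with \eqref{eq:step2a}, this shows that $\Pc$ is $H$-centered. Moreover,
\begin{equation}\label{eq:fiber}
h(e,\theta)=\sigma_\Pc(\mu(e,\theta))\quad\text{for all }\theta\in\Theta_e.
\end{equation}

\emph{Step 3: $\Pc$ does not depend on $e$.} Only finitely many polytopes can occur because $h$ has finitely many gradients. Let $e_0=Ex_0$ with $x_0\in\inte X$ be a limit of generic values $e$ that share the polytope $\Pc$. By continuity, \eqref{eq:fiber} holds at $e_0$. There, $\mu(e_0,\cdot)$ attains every small vector $\nu$, namely at $\theta=Hz+\nu$, where $z$ maximizes $\nu^\top z$ over $Z(x_0)$. So $h(e_0,\cdot)$ determines $\Pc$. The limit sets belonging to different polytopes are thus disjoint. They are relatively closed and cover the connected set $E\inte X$. Hence, only one polytope occurs.
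\end{proof}

\begin{rem}\label{rem:small}
For $d=1$, statement (a) always holds with $\Pc=[-1,1]$. It also holds for $d=2$ and $E=0$: take the polygon with the edge normals of $Z$ that is circumscribed about the ellipse $g^\top Hg=1$. Whenever (a) holds, \eqref{eq:lifting} shows that the QP can be replaced by an LP over the same feasible set without changing the control law.
\end{rem}

\subsection{Input bounds}

Let $Z(x)=Z$ be a fixed box with the vector of half-widths $b>0$. We label regions by patterns $\tau\in\{-1,0,1\}^d$, where $\tau_i=\pm1$ means that $z_i$ is at its upper or lower bound and $\tau_i=0$ that it is free. Given $a>0$, let $g^\tau$ be the unique solution of
\begin{equation}\label{eq:gtau}
g_i=\tau_ia_i\quad\text{if }\tau_i\neq0,\qquad (Hg)_i=0\quad\text{if }\tau_i=0,
\end{equation}
and let $z^\tau$ be any point of the face of $Z$ with pattern $\tau$.

\begin{thm}\label{thm:box}
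Let $Z$ be a box. If $H$ is dominant, then, for every $F$ and every $X$ including $\R^n$, the channels
\begin{equation}\label{eq:weights}
h_\tau(x)=(g^\tau)^\top(Fx-Hz^\tau)\qquad\text{with}\qquad a:=\cmp H^{-1}|H|\,b
\end{equation}
define a convex lifting and a tailored network, and $h(x)=\sum_ia_i|\mu_i(x)|$. Conversely, under Assumption~\ref{ass:rich}, a convex lifting or a two-neuron network with $p\leq s$ exists only if $H$ is dominant.
\end{thm}

\begin{proof}
Let $H$ be dominant. From $|H|b\geq\cmp Hb$, we get $a\geq b>0$, and $a$ satisfies \eqref{eq:dominant}. Write $g=g^\tau$. If a free index $i$ maximized $t:=|g_i|/a_i$ over all indices with $t\geq1$, then $(Hg)_i=0$ would give $H_{ii}a_it\leq\sum_{j\neq i}|H_{ij}|a_jt$, contrary to \eqref{eq:dominant}. Hence
\begin{equation}\label{eq:margins}
|g_i|<a_i\quad\text{if }\tau_i=0,\qquad \tau_i(Hg)_i\geq(\cmp Ha)_i=(|H|b)_i>0\quad\text{if }\tau_i\neq0.
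\end{equation}
So $\Pc=\prod_i[-a_i,a_i]$ is $H$-centered, and \eqref{eq:channel} becomes \eqref{eq:weights}. This gives the lifting.

For the network, we have to show $\varphi_\tau-\varphi\leq h-h_\tau$. Fix $x$ and write $z=z^*(x)$ and $\mu=\mu(x)$. Let $\delta_i:=z^\tau_i-z_i$ if $\tau_i\neq0$ and $\delta_i:=0$ otherwise. By \eqref{eq:gap},
\[
h(x)-h_\tau(x)=\sum_i\big(a_i|\mu_i|-g_i\mu_i\big)+\sum_i|(Hg)_i|\,|\delta_i|,
\]
where all terms are nonnegative. The segment $\varphi_\tau$ is the minimum of the cost over the affine hull of the face $\tau$, which contains $z+\delta$. Therefore,
\[
\varphi_\tau(x)-\varphi(x)\leq-\mu^\top\delta+\tfrac12\delta^\top H\delta.
\]
The product $\mu_i\delta_i$ is nonzero only if $z_i$ is at the bound opposite to $\tau_i$. In that case, $-\mu_i\delta_i=2b_i|\mu_i|\leq2a_i|\mu_i|=a_i|\mu_i|-g_i\mu_i$. Further, $|\delta_j|\leq2b_j$ and \eqref{eq:margins} give $\frac12\delta^\top H\delta\leq\sum_i|\delta_i|(|H|b)_i\leq\sum_i|\delta_i||(Hg)_i|$. This proves the required inequality.

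For the converse, note that different regions carry different segments under Assumption~\ref{ass:rich} (see Section~\ref{subsec:regions}). By Lemma~\ref{lem:basic}(ii), a network with $p\leq s$ thus provides a convex lifting. By Theorem~\ref{thm:main}, some box $\Pc$ is then $H$-centered. Let $a$ be its vector of half-widths. Fix $i$ and choose $\tau\in\{\pm1\}^d$ with $\tau_i=1$ and $\tau_jH_{ij}\leq0$ for $j\neq i$. The vertices $g$ and $g'$ of $\Pc$ with the patterns $\tau$ and $-\tau$ satisfy $(Hg)_i>0>(Hg')_i$. Since $g_j-g_j'=2\tau_ja_j$, subtraction gives \eqref{eq:dominant}.
\end{proof}

\subsection{Regulation with input bounds}

In classical regulation, the parameter is the state alone, and Assumption~\ref{ass:rich} fails as soon as $d>n$. However, it still holds locally for pairs of inputs in parts of the state space where all other inputs are saturated. The resulting local conditions can be glued together. We denote the rows of $F$ by $f_i^\top$ and the unit vectors by $e_i$.

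\begin{thm}\label{thm:far}
Let $Z$ be a box, let $d\geq3$, and let any three rows of $F$ be linearly independent. Suppose that $X$ contains a sufficiently large ball around the origin and that a convex lifting or a tailored network exists. Then there is an $a>0$ such that
\begin{equation}\label{eq:far}
\Big|\sum_{j\neq i}H_{ij}a_j\tau_j\Big|<H_{ii}a_i
\end{equation}
for every $i$ and every pattern $\tau=\sign(Fv)$, $v\in\R^n$, whose only zero is at position $i$.
\end{thm}

\begin{proof}
Consider first a pattern $\pi=\sign(Fv)$ with the zero set $S=\{i,j\}$. Choose $K\in\R^{n\times2}$ with $F_SK=I$ and restrict $x$ to $tv+K\eta$, where $\eta$ ranges over a square. For large $t$, every $z_k$ with $k\notin S$ stays at the bound $\pi_k$. What remains is a box-constrained QP with Hessian $H_{SS}$ whose linear cost term is a translate of $\eta$. It satisfies Assumption~\ref{ass:rich} if the square has been chosen large enough, and its nine patterns belong to regions of the original problem. We take the ball so large that its interior contains one such patch for each $\pi$. By Theorem~\ref{thm:main}, $h$ is a convex lifting on the patch and equals, up to an affine function,
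\begin{equation}\label{eq:patch}
\sum_{k\in S}\max\{\alpha_k^+\mu_k,\,-\alpha_k^-\mu_k\}
\end{equation}
with positive coefficients that may depend on $\pi$.

Call the patterns in the theorem $i$-patterns. They correspond to the chambers into which the hyperplanes $f_j^\perp$ cut $f_i^\perp$. These cuts are pairwise different by the independence assumption. So any two $i$-patterns are connected by steps from $\pi-\epsilon e_j$ to $\pi+\epsilon e_j$, with $\pi$ as above and $\epsilon=\pm1$.

For an $i$-pattern $\tau$, the regions $\tau$ and $\tau\pm e_i$ are neighbors along a hyperplane with normal $f_i$. Hence,
\[
\nabla h_{\tau\pm e_i}-\nabla h_\tau=\pm\kappa^\pm(\tau)f_i\quad\text{with}\quad\kappa^\pm(\tau)>0.
\]
Let $z_j$ be at the bound $\epsilon$. The derivative of \eqref{eq:patch} with respect to $\eta_i$ is then $-\epsilon\alpha_j^\epsilon H_{ij}/H_{ii}$ if $z_i$ is free, and $\pm\alpha_i^\pm$ if $z_i$ is at the bound $\pm1$. Thus,
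\[
\kappa^\pm(\pi+\epsilon e_j)=\alpha_i^\pm\pm\epsilon\,\alpha_j^\epsilon H_{ij}/H_{ii}.
\]
The mean $\frac12(\kappa^++\kappa^-)=\frac12(\alpha_i^++\alpha_i^-)$ does not depend on $\epsilon$. It therefore has the same value $a_i>0$ for all $i$-patterns. Exchanging the roles of $i$ and $j$ gives $\frac12(\alpha_j^++\alpha_j^-)=a_j$. So $\frac12(\kappa^+-\kappa^-)$ increases by $2a_jH_{ij}/H_{ii}$ when $\tau_j$ changes from $-1$ to $1$, and
\[
\tfrac12\big(\kappa^+(\tau)-\kappa^-(\tau)\big)=c_i+\sum_{j\neq i}H_{ij}a_j\tau_j/H_{ii}
\]
for a constant $c_i$. The left-hand side has modulus less than $a_i$. Using this for $\tau$ and $-\tau$ eliminates $c_i$ and gives \eqref{eq:far}.
\end{proof}

For some plants, the patterns in \eqref{eq:far} already include the worst ones. Consider a minimal single-input single-output (SISO) plant with the transfer function
\begin{equation}\label{eq:plant}
W(\zeta)=\beta\,\frac{\prod_{l=1}^{n-1}(\zeta+\nu_l)}{\prod_{l=1}^{n}(\zeta-\lambda_l)},\qquad\beta>0,\quad\nu_l\geq0,\quad\lambda_l>0,
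\end{equation}
and the cost $\frac12\sum_{k=1}^Ty_k^2+\frac r2\sum_{k=0}^{N-1}u_k^2$ with $r>0$. The inputs $u_0,\dots,u_{N-1}$ are confined to an interval, and later inputs are zero. We require $T\geq N$ and allow $T=\infty$ for stable plants. Writing the outputs as $Ox+\Gamma z$, we obtain $H=rI+\Gamma^\top\Gamma$ and $F=-\Gamma^\top O$. Below, $\diag(\Gamma^\top\Gamma)$ is the diagonal part of $\Gamma^\top\Gamma$.

\begin{cor}\label{cor:lags}
For the plant \eqref{eq:plant} with $n\geq3$ and $X=\R^n$, a tailored network exists if and only if
\[
r>\lambda_{\max}\big(\Gamma^\top\Gamma-2\diag(\Gamma^\top\Gamma)\big).
\]
For a stable plant and $T=\infty$, it exists for all $N$ if and only if $r\geq W(1)^2-2\|W\|_2^2$, where $\|W\|_2$ is the $\mathcal H_2$ norm. The same statements hold for convex liftings.
\end{cor}

\begin{proof}
Let $J$ be the lower shift matrix. Then $\Gamma$ consists of the first $N$ columns of $\beta\prod_l(I+\nu_lJ)\prod_l(I-\lambda_lJ)^{-1}$. Every finite section of this matrix is a product of nonnegative bidiagonal matrices. So all minors of $\Gamma$ are nonnegative, and its principal minors are positive. In particular, $H$ has nonnegative entries, and the stated inequality is $\cmp H\succ0$. It is sufficient by Theorem~\ref{thm:box}, and it always holds for $N\leq2$.

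Let $N\geq3$. The free responses $Ox$ include the three sequences $k^j\lambda_l^k$ associated with $\lambda_1,\lambda_2,\lambda_3$, counted with multiplicity. By Rolle's theorem, a nontrivial combination of them has at most two real zeros $k$. Hence, all $3\times3$ minors of the matrix $O'$ formed by these sequences have the same strict sign, which we may take to be positive. By the Cauchy--Binet formula, the rows $v_1,\dots,v_N$ of $\Gamma^\top O'$ satisfy $\det(v_i,v_j,v_k)>0$ for $i<j<k$. So any three rows of $F$ are independent. With indices modulo $N$, the linear form $\det(v_{i-1},v_i,\cdot)+\det(v_i,v_{i+1},\cdot)$ vanishes at $v_i$ and is positive at all other rows. Thus, \eqref{eq:far} applies with $\tau_j=1$ for all $j\neq i$, which is \eqref{eq:dominant}.

For $T=\infty$, the matrix $\Gamma^\top\Gamma$ is Toeplitz with diagonal $\|W\|_2^2$ and the nonconstant symbol $|W(e^{\mathrm i\omega})|^2$. Its largest eigenvalue is smaller than the maximum of the symbol and converges to it as $N\to\infty$ \cite{Grenander}. This maximum is $W(1)^2$ because the impulse response is nonnegative.
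\end{proof}

For general plants $x_{k+1}=Ax_k+Bu_k$, the behavior at long horizons depends on open-loop stability. We consider a box of admissible inputs, $X=\R^n$, and the cost $\frac12x_N^\top Px_N+\frac12\sum_{k=0}^{N-1}(x_k^\top Qx_k+u_k^\top Ru_k)$ with fixed $P,Q\succ0$.

\begin{cor}\label{cor:stability}
(i) If $A$ is Schur stable and $R=rI$ with $r$ large enough, a tailored network exists for every $N$.

(ii) Let $n\geq4$ and $R\succ0$. For almost every $(A,B)$ such that $A$ has spectral radius greater than one, neither a tailored network nor a convex lifting exists once $N$ is large enough.
\end{cor}

\begin{proof}
Put $P_N:=P$ and $P_k:=Q+A^\top P_{k+1}A$. The block rows of $-F$ are $B^\top P_{k+1}A^{k+1}$. Apart from $R$, the blocks of $H$ are $B^\top P_{j+1}A^{j-k}B$ for $j\geq k$. For stable $A$, their absolute row sums are bounded uniformly in $N$, so (i) follows from Theorem~\ref{thm:box}.

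Regarding (ii), we first show that any four rows of $F$ are independent for almost all $(A,B)$. Their minor in the first four columns is a polynomial in $(A,B)$. Insert $A=\diag(t,t^2,\dots,t^n)$. By the rearrangement inequality, the lowest power of $t$ arises by matching later time steps with earlier columns. Up to sign, its coefficient is a product of minors of $QB$ and $PB$, which is nonzero for almost all $B$. So the polynomial is not zero. There are countably many such conditions, and we may also assume that $(A,B)$ is controllable.

Suppose that a tailored network or a lifting exists. For any indices $i,j,k$, some pattern $\sign(Fv)$ has exactly these three zeros. By perturbing $v$ within $f_i^\perp$, we can choose $\tau_j$ and $\tau_k$ freely while keeping the other signs. Two opposite choices in \eqref{eq:far} give $|H_{ij}|a_j+|H_{ik}|a_k<H_{ii}a_i$. Hence, all $3\times3$ principal submatrices of $H$ are dominant.

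Now take a column $B_c$ for which $A^kB_c$ is unbounded. Choose $L$ so that any $L$ unit vectors in $\R^n$ include three with pairwise inner products at least $3/4$. The entries of $H$ for the input $c$ at the times $0,\dots,L-1$ are inner products, defined by the cost, of the corresponding pulse responses. The parts of these responses before time $L$ do not depend on $N$. The remaining parts are free responses, so they lie in a space of dimension $n$, and their norms diverge as $N\to\infty$. For large $N$, there are thus three indices with $H_{jk}\geq\frac12\sqrt{H_{jj}H_{kk}}$ for each pair. The vector with the entries $H_{jj}^{-1/2}$ shows that their comparison matrix is not positive definite, a contradiction.
\end{proof}

\subsection{The number of channels under output bounds}

When the criterion fails, one can subdivide the regions and spend more channels. With state or output constraints, the normal fan of $Z(x)$ typically varies with $x$, which Theorem~\ref{thm:main} identifies as an obstruction. We now show how expensive this obstruction is.

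Consider a SISO plant $(A,B,C)$ of order $n_0$ with the predicted outputs $Ox_0+\Gamma z+v$. Here, $z\in\R^N$ is the input sequence, $v\in\R^N$ is a forecast of an additive disturbance, and $\Gamma$ is lower triangular with $\Gamma_{jk}=CA^{j-k}B$. For any $H\succ0$, we study the tracking problem
\begin{equation}\label{eq:tracking}
\varphi(x)=\min_z\ \tfrac12(z-z^{\rm ref})^\top H(z-z^{\rm ref})\quad\text{s.t.}\quad\|z\|_\infty\leq1,\quad\|Ox_0+\Gamma z+v\|_\infty\leq1.
\end{equation}
Its parameter $x=(x_0,v,z^{\rm ref})$ ranges over the polytope $X$ of feasible parameters with $\|x_0\|_\infty\leq1$ and $\|z^{\rm ref}\|_\infty\leq2$. We call the plant \emph{nondegenerate} if $CB\neq0$ and if, for all $N$, the inverse of every principal submatrix $\Gamma_{SS}$ has no zero entry below its diagonal.

\begin{lem}\label{lem:nondeg}
The double integrator $A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $B=\left(\begin{smallmatrix}1/2\\1\end{smallmatrix}\right)$, $C=(1\ \ 0)$ is nondegenerate. So is almost every plant of order $n_0\geq2$.
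\end{lem}

\begin{proof}
A column of $\Gamma_{SS}^{-1}$ is an input sequence that starts with a pulse and, at each later time in $S$, makes the next output zero. For the double integrator, the pulse leads to a state $(y,\dot y)$ with $\dot y\neq0$ and $y\dot y\geq0$. A step without input preserves this property. The input that makes the next output zero is $-2(y+\dot y)\neq0$. It leads to $(0,-2y-\dot y)$, which has the property again. This proves the first claim. In general, each entry in question is a polynomial in $(A,B,C)$ divided by a power of $CB$. This polynomial is nonzero at the double integrator padded with zeros.
\end{proof}

\begin{thm}\label{thm:size}
Fix a nondegenerate plant, let $N\geq2$, and put $M:=\lfloor N/2\rfloor$. Problem \eqref{eq:tracking} has $2^N\leq s\leq9^N$ regions. The least number $p$ of channels in a network \eqref{eq:network} satisfies
\[
2^{M(M-1)/2}\leq p\leq(s^2+1)^{n_0+2N}.
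\]
The same bounds hold for the least size of a subdivision of the regions that has a convex lifting. Both numbers are thus $2^{\Theta(N^2)}=s^{\Theta(\log s)}$.
\end{thm}

The proof counts chambers of the constraint normals in the sense of \cite{Billera}. It fixes one coordinate after the other, as in the classical lower bound on the number of threshold functions \cite{Muroga}.

\begin{proof}
Each of the $2N$ two-sided constraints has three states, so $s\leq9^N$. At most $s^2$ hyperplanes $\{\ell_j=0\}$ separate neighbors. They subdivide the regions into at most $(s^2+1)^{n_0+2N}$ polytopes, with the convex lifting $\sum_j|\ell_j|$. By Lemma~\ref{lem:basic}(i), every liftable subdivision yields a network with one channel per polytope. It remains to prove the lower bounds on $s$ and $p$.

\emph{Step 1: a parameter at which many normal fans meet.} The diagonal and the first subdiagonal of $\Gamma$ are nonzero. We may assume that both are positive by changing, if necessary, the sign of all outputs and the signs of every second input and output. Put $L:=\Gamma/\Gamma_{11}$. The normals of the upper bounds are the unit vectors and the columns of $L^\top$. Numbering the time steps backwards turns the Toeplitz matrix $L^\top$ into $L$. In this numbering, define
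\[
\Kc_S:=\operatorname{cone}\big(\{Le_k\mid k\in S\}\cup\{e_k\mid k\notin S\}\big),\qquad S\subseteq\{1,\dots,N\}.
\]
For $0\leq t<1$, let $z_S(t):=\one-t\one_S$, where $\one_S$ is the indicator vector of $S$. Let $v_S(t)$ be the forecast for which $x_0=0$ and $z_S(t)$ produce the outputs $\one-t(\one-\one_S)$. Set
\[
x_S(t,\mu):=\big(0,\ v_S(t),\ z_S(t)+H^{-1}\mu\big).
\]
At $t=0$, this parameter does not depend on $S$, and we denote it by $x(\mu)$. Since $\Gamma$ is triangular with a positive diagonal, all upper bounds can be made inactive by a small change of $z$. So these parameters lie in $\inte X$ for small $\mu$. For $t>0$, the point $z_S(t)$ is a vertex of the feasible set with $N$ independent active constraints and normal cone $\Kc_S$. Hence,
\begin{equation}\label{eq:test}
z^*(x_S(t,\mu))=z_S(t)\quad\Longleftrightarrow\quad\mu\in\Kc_S.
\end{equation}
In particular, each $S$ gives its own region, and $s\geq2^N$.

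\emph{Step 2: many vectors that are separated by the cones.} When $\mu$ is expanded in the generators of $\Kc_S$, the $k$-th coefficient is $\mu_k-T_{k,S}(\mu)$, where
\[
T_{k,S}(\mu):=L_{kS'}L_{S'S'}^{-1}\mu_{S'},\qquad S':=S\cap\{1,\dots,k-1\}.
\]
The last row of the inverse of the principal submatrix for $S'\cup\{k\}$ is $(-L_{kS'}L_{S'S'}^{-1},\,1)$. By nondegeneracy, $T_{k,S}$ thus involves exactly the variables in $S'$. Different sets $S'$ give different linear forms. We say that $S$ passes test $k$ if $\mu_k>T_{k,S}(\mu)$.

We fix $\mu_1,\mu_2,\dots$ in this order. Each time, we avoid finitely many values, so that no test is tied and different forms take different values. For $m=0,\dots,M-1$ and $k=2m+1$, let $\mathcal S_m$ consist of the $2^m$ sets $S_0\cup\{k\}$ with $S_0\subseteq\{2,4,\dots,2m\}$. The coefficient of $\mu_k$ in $T_{k+1,S}$ is $L_{k+1,k}>0$ if $k\in S$, and it is zero otherwise. We can therefore choose $\mu_k$ so large that all sets pass test $k$ and that
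\[
T_{k+1,S}(\mu)>T_{k+1,\tilde S}(\mu)\quad\text{whenever }S\in\mathcal S_m\text{ and }k\notin\tilde S.
\]
Next, we pick any $i_m\in\{1,\dots,2^m\}$ and place $\mu_{k+1}$ just above the $i_m$-th smallest of the $2^m$ distinct numbers on the left. If $N$ is odd, we finally choose $\mu_N$ so large that all sets pass test $N$.

A set in $\mathcal S_m$ has no odd element other than $2m+1$. It thus passes every test except possibly test $2m+2$. Consequently, $\mu$ lies in the interior of $\Kc_S$ for exactly $i_m$ sets $S\in\mathcal S_m$, and outside of $\Kc_S$ for the remaining ones. The choices of $(i_0,\dots,i_{M-1})$ yield $2^{M(M-1)/2}$ vectors. For any two of them, some $\Kc_S$ has one in its interior and does not contain the other. This persists under positive scaling and small perturbations.

\emph{Step 3: separated vectors need different channels.} Consider any network \eqref{eq:network}. We may assume that the vectors from Step~2 are small and lie in the interiors of domains of linearity of $\mu\mapsto h(x(\mu))$. Suppose that two of them, $\mu\in\inte\Kc_S$ and $\mu'\notin\Kc_S$, lie in the same domain. Let $\mathcal U$ be a compact convex neighborhood of the line segment between them within the interior of this domain. On $x(\mathcal U)$, each channel $h_j$ either coincides with $h$ or is strictly smaller throughout. For small $t>0$, only channels of the first kind are maximal on $x_S(t,\mathcal U)$. They have the same gradient with respect to $\mu$, so $h(x_S(t,\cdot))$ is affine on $\mathcal U$.

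For fixed $t$, the constraints are fixed, and Lemma~\ref{lem:basic}(ii) applies to $\varphi(x_S(t,\cdot))$. It shows that $\mathcal U$ lies in one cell. In the variable $\mu$, the cone $\Kc_S$ is a cell, so $\mu'\in\Kc_S$. This contradiction shows that $h$ has at least $2^{M(M-1)/2}$ channels.
\end{proof}

The same vectors give a bound for deep networks. It does not follow from the number of regions, whose logarithm is only linear in $N$.

\begin{cor}\label{cor:deep}
For a nondegenerate plant, every feed-forward max-out-NN with input $x$ that computes the optimizer $z^*$ of \eqref{eq:tracking} on $X$ has at least $M(M-1)/2$ channels in total, regardless of its depth. A ReLU counts as two channels.
\end{cor}

\begin{proof}
The sets of maximal channels in all neurons at a point determine all directional derivatives of the NN there. For each vector $\mu$ from Step~2, we have $\mu\in\Kc_\emptyset$ and hence $z^*(x(\mu))=\one$. By \eqref{eq:test}, and since $z^*$ is PWA, the derivative of $z^*(x_S(t,\mu))$ at $t=0^+$ equals $-\one_S$ exactly if $\mu\in\Kc_S$. The direction $\partial_tx_S$ does not depend on $\mu$. So the $2^{M(M-1)/2}$ vectors give different subsets of the channels.
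\end{proof}

\section{Numerical examples}\label{sec:examples}

We first revisit the examples in \cite{TSD22}. Afterwards, we evaluate the criterion for two plants of order three.

\subsection{A scalar system and the double integrator}

In the scalar example \cite[Sect.~IV-A]{TSD22}, the cost $6u^2+12xu+11x^2$ is minimized over $|u|\leq1$ for $|x|\leq5/3$. Here, $H=12$, $F=-12$, and $a=1$. Theorem~\ref{thm:box} directly gives
\[
\varphi(x)=\max\{5x^2,\ 11x^2-6\}-\max\{-12x-12,\ 0,\ 12x-12\},
\]
where two channels of the first neuron coincide.

The planar example \cite[Sect.~IV-B]{TSD22} concerns the double integrator with $N=1$. Its QP has a single decision variable, so Remark~\ref{rem:small} explains why a lifting was found. For the same plant, problem \eqref{eq:tracking} with $N=40$ has at most $9^{40}<2^{127}$ regions, whereas every network \eqref{eq:network} has at least $2^{190}$ channels.

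\subsection{Plants of order three}

The triple integrator with a zero-order hold and unit sampling time has $W(\zeta)=(\zeta^2+4\zeta+1)/(6(\zeta-1)^3)$, which is of the form \eqref{eq:plant}. Its impulse response starts with $\frac16(1,7,19,37)$. Let $r=1$ and $T=N$. The matrix $36H$ for $N=3$ and the leading $3\times3$ block of $36H$ for $N=4$ are
\[
\begin{pmatrix}447&140&19\\140&86&7\\19&7&37\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}1816&843&278\\843&447&140\\278&140&86\end{pmatrix}.
\]
The comparison matrix of the first has the positive leading minors $447$, $18842$, and $606965$. The comparison matrix of the second yields the value $-2856$ for the test vector $(1,2,4)^\top$. Moreover, the Hessian for $N$ is a principal submatrix of the one for $N+1$. By Corollary~\ref{cor:lags}, a tailored network or a convex lifting on $\R^3$ therefore exists precisely for $N\leq3$.

For the stable chain $W(\zeta)=\zeta^2/(\zeta-\frac12)^3$, we find $W(1)=8$ and $\|W\|_2^2=704/81$. With $T=\infty$, one channel per region suffices in a tailored network for every horizon precisely if $r\geq3776/81\approx46.6$.

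\section{Conclusions and outlook}\label{sec:conclusion}

For MPC with a sufficiently rich polytope of references, we showed that tailored max-out networks and convex liftings exist exactly if the generic feasible sets share their normal fan with an $H$-centered polytope (Thm.~\ref{thm:main}). For input bounds, this gives a design rule that can be checked before any region is computed: test $\cmp H\succ0$ and, if the test succeeds, use the weights \eqref{eq:weights}. The rule is also exact for output regulation of the plants \eqref{eq:plant} with $n\geq3$ on the whole state space (Cor.~\ref{cor:lags}). For the tracking problem \eqref{eq:tracking} and nondegenerate plants, the required number of channels is $s^{\Theta(\log s)}$ (Thm.~\ref{thm:size}).

Several questions remain open. Our negative results on the OVF assume affine channels in the second neuron, as in the construction of \cite{TSD22}, and quadratic channels there might allow smaller networks. For regulation with state constraints and no references, we only showed that the criterion is sufficient. Finally, we did not determine how many channels are needed for input bounds when $H$ is not dominant.

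\end{document}
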